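\documentclass{amsart}
\usepackage{amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}

\title[Minimax online regression on partial orders]{Minimax Online Regression on Partial Orders and Convex Classes in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In online isotonic regression a forecaster is given a partially ordered set of $n$ points. It predicts their labels one at a time, in an order chosen by an adversary, and competes in square loss with the best monotone function. Kot{\l}owski, Koolen and Malek treated linear orders and asked for an efficient algorithm for partial orders. We give a randomized polynomial time forecaster whose regret on every partial order is within an absolute constant factor of the minimax regret of that order.

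We attach a log-concave density to the class of comparators. The forecaster predicts a median of this density and then discards half of its mass. We show that, up to constants, the logarithm of the normalizing constant bounds the regret of this forecaster from above and the regret of every forecaster from below. The proof works for any convex class of $[0,1]$-valued functions that has a linear optimization oracle and a member with values in $[1/4,3/4]$. We then deduce that the minimax regret is $\Theta(n^{1/3})$ for a chain, with no logarithmic factor, and $\Theta(n^{1-1/k})$ for a grid of fixed dimension $k\geq 3$. Finally we treat partial orders that are unknown in advance and arrive in random order.
\end{abstract}

\maketitle
\tableofcontents

\section{Overview}

Isotonic regression fits to labelled data a function that respects a given partial order. The order typically records that the label should increase with each of several features.

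The online version was introduced by Kot{\l}owski, Koolen and Malek \cite{KKM16}. A poset $V$ with $n$ points is known from the start. In round $t$ an adversary names a point $v_t$ that it has not named before, the forecaster predicts $p_t\in[0,1]$, and the adversary reveals a label $y_t\in[0,1]$. If $F$ is the set of monotone maps $V\to[0,1]$, the regret is
\begin{equation}\label{eq-regret}
\Reg:=\sum_{t=1}^n(p_t-y_t)^2-\min_{f\in F}\sum_{t=1}^n(f_{v_t}-y_t)^2 .
\end{equation}
We write $R(F)$ for its minimax value.

For a chain, it is shown in \cite{KKM16} that $R(F)$ lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^{2/3}n)$. The upper bound comes from exponential weights on the set $F_K$ of monotone maps to $\{0,1/K,\dots,1\}$. This method makes sense on any poset, where it guarantees regret of order
\begin{equation}\label{eq-net}
\min_{K\geq1}\big(\log|F_K|+n/K^2\big).
\end{equation}
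Its efficient implementation, however, relies on dynamic programming along the chain. On a general poset even $|F_1|$ is the number of upper sets, which is as hard to approximate as the number of independent sets of a bipartite graph \cite{DGGJ}. The paper \cite{KKM16} ends with the open problem of finding an efficient algorithm for partial orders. It also suggests that $|F_K|$ is the right measure of their complexity. Partial orders are left open again in \cite{KKM17}, where the points arrive in random order.

The general methods that we know of give either speed or the right rate. Randomized rounding with random playout, due to Cesa-Bianchi and Shamir \cite{CS}, is efficient. Its guarantee is the Rademacher complexity of $F$, which is of order $\sqrt n$ on a chain. The offset complexities of Rakhlin and Sridharan \cite{RS} and the chaining forecaster of Gaillard and Gerchinovitz \cite{GG} exploit the curvature of the loss, but for a general class they work with trees or nets of exponential size.

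\textit{We give one polynomial time forecaster that attains $R(F)$, up to an absolute constant factor, on every partial order.}

The construction needs only that $F$ is convex. Let $g$ be the standard logistic density. In Section~\ref{sec-density} we define
\begin{equation}
Z(F):=\int_{\R^V}\max_{f\in F}\prod_{v\in V}g(z_v-f_v)\,dz ,
\end{equation}
and we let $\pi$ be the integrand divided by $Z(F)$. This is Shtarkov's normalized maximum likelihood density \cite{Sh} for an auxiliary logistic location model. The variable $z$ is not a model of the labels, which remain arbitrary. Since $F$ is convex, $\pi$ is log-concave.

In Section~\ref{sec-forecaster} we turn $\pi$ into a forecaster. At the point $v_t$ it predicts the current median $p_t$ of $z_{v_t}$. It then tosses a coin with bias $y_t-p_t$ and, according to the outcome, conditions $\pi$ on $z_{v_t}>p_t$ or on $z_{v_t}\leq p_t$. We prove (Theorem~\ref{th-upper}) that the expected regret is at most $8\log Z(F)$. Conditioning preserves log-concavity, so the medians can be found by sampling (Theorem~\ref{th-time}). Splitting at a posterior median goes back to Horstein \cite{Ho}, and the use of a coin in place of a real label is from \cite{CS}. Priors that depend on the design, together with log-concave sampling, were used for linear predictors by Qian, Rakhlin and Zhivotovskiy \cite{QRZ}.

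In Section~\ref{sec-lower} we prove a matching lower bound. For every compact convex $F\subset[0,1]^V$ that meets $[1/4,3/4]^V$ we obtain
\begin{equation}\label{eq-main}
\tfrac1{700}\log Z(F)\leq R(F)\leq 8\log Z(F).
\end{equation}
The closest result of this kind is Mourtada's \cite{Mo}. It concerns the logarithmic loss in the Gaussian location model, where the Shtarkov integral is the Wills functional of $F$. The choice of noise matters for us, since \eqref{eq-main} is false when $g$ is Gaussian (Remark~\ref{re-gauss}).

In Section~\ref{sec-rates} we estimate $Z(F)$. A poset of width $w$ has minimax regret $O(w^{2/3}n^{1/3})$, which closes the logarithmic gap for chains. The grid of dimension $k\geq3$ has minimax regret $\Theta(n^{1-1/k})$, whereas \eqref{eq-net} is $\Omega(n^{1-2/(3k)})$. \textit{Thus the bound \eqref{eq-net} can exceed the minimax regret by a power of $n$.}

Section~\ref{sec-random} treats random arrivals, and Section~\ref{sec-comments} comments on the scope of the results.

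\section{From a class of functions to a log-concave density}\label{sec-density}

Throughout, $V$ is a set with $n\geq1$ elements and logarithms are natural.

\begin{definition}
A \emph{class} is a nonempty compact convex set $F\subset[0,1]^V$. It is \emph{central} if it meets $[1/4,3/4]^V$. Its \emph{minimax regret} $R(F)$ is the infimum over randomized forecasters of the supremum over adversaries of $\E\Reg$, with $\Reg$ as in \eqref{eq-regret}. The adversary sees the whole past and may choose $y_t$ after seeing $p_t$.
\end{definition}

Averaging the predictions over the forecaster's randomness does not increase the loss on any fixed sequence. Hence $R(F)$ is also the minimax regret of deterministic forecasters.

Following Lawvere \cite{La}, we describe orders and metrics by one notion.

\begin{definition}
A \emph{directed metric} on $V$ is a map $d:V\times V\to[0,\infty]$ that vanishes on the diagonal and satisfies the triangle inequality. Its class is
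\[
F(d):=\{f\in[0,1]^V\mid f_u\leq f_v+d(u,v)\text{ for all }u,v\}.
\]
\end{definition}

For a poset $P$ put $d(u,v)=0$ if $u\leq v$ and $d(u,v)=\infty$ otherwise. Then $F(d)$ is the set of monotone maps, that is, Stanley's order polytope \cite{St}, and we denote it by $F(P)$. For symmetric $d$ we get the $1$-Lipschitz maps. Every $F(d)$ contains the constants in $[0,1]$, so it is central.

\begin{remark}\label{re-extend}
For nonempty $S\subset V$, the set of restrictions $F(d)|_S$ equals $F(d|_S)$. Indeed any $f\in F(d|_S)$ extends to an element of $F(d)$ by McShane's formula $u\mapsto\min\{1,\min_{s\in S}(f_s+d(u,s))\}$.
\end{remark}

The logistic density is $g(x)=1/(4\cosh^2(x/2))$, with distribution function $1/(1+e^{-x})$. The function $\varphi:=-\log g$ is even and satisfies
\begin{equation}\label{eq-phi}
\varphi'(x)=\tanh(x/2)\in(-1,1),\qquad 0<\varphi''(x)\leq\tfrac12 .
\end{equation}

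\begin{definition}
For a class $F$ and $z\in\R^V$ let
\[
U(z):=\min_{f\in F}\sum_{v}\varphi(z_v-f_v),\qquad Z(F):=\int e^{-U(z)}dz,\qquad \pi(z):=\frac{e^{-U(z)}}{Z(F)} .
\]
We also write $\pi$ for the probability measure with this density.
\end{definition}

\begin{proposition}\label{prop-basic}
The function $U$ is convex and $1$-Lipschitz for the $\ell_1$ norm, and $1\leq Z(F)\leq e^n$. Moreover
\[
Z(F)\leq Z(F')\ \text{ if }F\subset F',\qquad Z(F_1\times F_2)=Z(F_1)Z(F_2),\qquad Z(F|_S)\leq Z(F).
\]
\end{proposition}

\begin{proof}
The sum defining $U$ is jointly convex in $(z,f)$ and $F$ is convex, so $U$ is convex. By \eqref{eq-phi} it is a minimum of $1$-Lipschitz functions. For any $f\in F$ we have $\prod_v g(z_v-f_v)\leq e^{-U(z)}\leq e^n\prod_v g(z_v)$, which gives the bounds on $Z(F)$.

The statements on inclusions and products follow from the definition. For the last one, integrate first over the coordinates outside $S$ and use that the integral of a maximum is at least the maximum of the integrals.
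\end{proof}

\begin{definition}
A \emph{cell} is a product $C=\prod_v I_v$ in which each $I_v$ is $\R$, $(-\infty,p]$ or $(p,\infty)$ for some $p\in[0,1]$. The coordinate $v$ is \emph{free} if $I_v=\R$.
\end{definition}

\begin{proposition}\label{prop-cell}
Let $C$ be a cell.
\begin{enumerate}
\item If $v$ is free, the median of $z_v$ under $\pi(\cdot\mid C)$ lies in $[0,1]$.
\item For every $v$ and $h\geq0$ we have $\pi(|z_v|>2+h\mid C)\leq e^{-2h/5}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $z_v<0$, replacing $z_v$ by $-z_v$ does not increase its distance to any point of $[0,1]$, so it does not increase $U$. This reflection preserves $C$ when $v$ is free. Hence $\pi(z_v<0\mid C)\leq1/2$. Reflecting about $1$ gives $\pi(z_v>1\mid C)\leq1/2$, and (1) follows.

If $z_v>2$, adding $h$ to $z_v$ increases $U$ by at least $h\tanh(1/2)\geq 2h/5$. This shift maps $C\cap\{z_v>2\}$ onto $C\cap\{z_v>2+h\}$. Therefore
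\[
\pi(z_v>2+h\mid C)\leq e^{-2h/5}\,\pi(z_v>2\mid C).
\]
Adding the same estimate for the negative tail proves (2).
\end{proof}

\begin{example}
For one point and $F=[0,1]$, the function $e^{-U}$ consists of the two halves of $g$ joined by a plateau of length $1$ and height $1/4$. Thus $Z=5/4$. For an antichain we get $\log Z=n\log(5/4)$, to be compared with the minimax regret $n/4$.
\end{example}

\section{From the density $\pi$ to a forecaster}\label{sec-forecaster}

\subsection{The mass of a product of half-lines controls all comparators}

For $c\in\R$ and $s\in[0,1]$ put
\[
H_1(c,s):=\Big(c-\log\frac{s}{1-s},\ \infty\Big),\qquad H_0(c,s):=\R\setminus H_1(c,s),
\]
with $H_1(c,1)=\R$ and $H_1(c,0)=\emptyset$. Write $s[1]:=s$ and $s[0]:=1-s$. A logistic variable centred at $c$ falls in $H_b(c,s)$ with probability $s[b]$.

\begin{lemma}\label{le-mass}
Let $c\in\R^V$, $s\in[0,1]^V$ and $b\in\{0,1\}^V$, with $s_v[b_v]>0$ for all $v$. Let $C=\prod_v H_{b_v}(c_v,s_v)$. Then for every $f\in F$,
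\[
\sum_v\Big((b_v-s_v)(f_v-c_v)-\tfrac18(f_v-c_v)^2\Big)\leq\log Z(F)+\log\frac{\pi(C)}{\prod_v s_v[b_v]} .
\]
\end{lemma}

\begin{proof}
Consider one coordinate, drop the index, and put $u=f-c$. The formula for the logistic distribution function gives
\[
\int_{H_b(c,s)}g(z-f)\,dz=\frac{s[b]\,e^{bu}}{1-s+se^u}\geq s[b]\exp\big((b-s)u-u^2/8\big).
\]
The inequality is Hoeffding's lemma, $\log(1-s+se^u)\leq su+u^2/8$. By definition $Z(F)\pi(z)\geq\prod_v g(z_v-f_v)$. Integrate this over $C$ and take logarithms.
\end{proof}

\subsection{Halving the cell gives regret $8\log Z(F)$}

\begin{definition}
The \emph{halving forecaster} starts with $C_0=\R^V$. In round $t$ it does the following.
\begin{enumerate}
\item It predicts an approximate median $p_t\in[0,1]$ of $z_{v_t}$ under $\pi(\cdot\mid C_{t-1})$. The error of this median is
\[
\delta_t:=\big|\pi(z_{v_t}>p_t\mid C_{t-1})-\tfrac12\big| .
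\]
\item After seeing $y_t$, it draws a bit $b_t$ equal to $1$ with probability
\[
s_t:=(1+y_t-p_t)/2 .
\]
\item It sets $C_t:=C_{t-1}\cap\{z_{v_t}>p_t\}$ if $b_t=1$, and $C_t:=C_{t-1}\cap\{z_{v_t}\leq p_t\}$ if $b_t=0$.
\end{enumerate}
\end{definition}

The set $C_{t-1}$ is a cell in which $v_t$ is free. By Proposition~\ref{prop-cell}(1), the exact median is therefore an allowed prediction, and it has $\delta_t=0$.

\begin{theorem}\label{th-upper}
For every class $F$ and every adversary, the halving forecaster satisfies
\begin{equation}\label{eq-upper}
\Reg\leq 8\log Z(F)+8\sum_{t=1}^n\delta_t+4\log M,
\end{equation}
where $M$ is a positive random variable with $\E M\leq1$. Consequently
\[
\E\Reg\leq8\log Z(F)+8\sum_t\E\delta_t
\qquad\text{and}\qquad R(F)\leq8\log Z(F).
\]
\end{theorem}

\begin{proof}
Fix a complete play of the game and any $f\in F$, and put $u_t=f_{v_t}-p_t$. We apply Lemma~\ref{le-mass} twice, both times with centre $p_t$ in coordinate $v_t$.

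First take all probabilities equal to $1/2$ and take the bits $b_t$. The product of half-lines is then $C_n$, and
\[
\log\big(2^n\pi(C_n)\big)=\sum_t\log\big(2\pi(C_t\mid C_{t-1})\big)\leq2\sum_t\delta_t .
\]
Thus
\begin{equation}\label{eq-first}
\sum_t\Big((b_t-\tfrac12)u_t-\tfrac18u_t^2\Big)\leq\log Z(F)+2\sum_t\delta_t .
\end{equation}

Next take the probabilities $1-s_t$ and the bits $1-b_t$. Define
\[
C'_t:=\{z\mid z_{v_j}\in H_{1-b_j}(p_j,1-s_j)\text{ for all }j\leq t\},\qquad
M_t:=\frac{\pi(C'_t)}{\prod_{j\leq t}s_j[b_j]},
\]
and let $M:=M_n$. Since $(1-s_t)[1-b_t]=s_t[b_t]$ is almost surely positive, the lemma gives
\begin{equation}\label{eq-second}
\sum_t\Big((s_t-b_t)u_t-\tfrac18u_t^2\Big)\leq\log Z(F)+\log M .
\end{equation}

We have $s_t-\frac12=(y_t-p_t)/2$. The left sides of \eqref{eq-first} and \eqref{eq-second} therefore add up to
\[
\frac14\sum_t\big(2(y_t-p_t)u_t-u_t^2\big)=\frac14\sum_t\big((p_t-y_t)^2-(f_{v_t}-y_t)^2\big).
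\]
The right sides do not depend on $f$, so \eqref{eq-upper} follows.

It remains to bound $\E M$. Condition on everything that precedes the draw of $b_t$, including $v_t$, $p_t$ and $y_t$. The two possible sets $C'_t$ partition $C'_{t-1}$, and the outcome $b$ has probability $s_t[b]$. This probability cancels the new factor in the denominator of $M_t$. Hence the conditional expectation of $M_t$ is at most $M_{t-1}$. As $M_0=1$ we get $\E M\leq1$, and Jensen's inequality gives $\E\log M\leq0$.
\end{proof}

\begin{remark}
By Markov's inequality, the last term of \eqref{eq-upper} is at most $4\log(1/\eta)$ with probability at least $1-\eta$.
\end{remark}

\subsection{The medians can be found in polynomial time}

We access $F$ through an oracle that maximizes a linear function over $F$. For $F(d)$ this is a linear program with $O(n^2)$ constraints. Time counts arithmetic operations and oracle calls. We use two known results.

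\begin{itemize}
\item[(A)] Let a convex function have Hessian at most $\lambda I$ on a compact convex set of Euclidean diameter $\Delta$. Then $j$ steps of the Frank--Wolfe method, each with one linear optimization, find its minimum to within $2\lambda\Delta^2/(j+2)$; see \cite{Ja}.
\item[(B)] Let $B\subset[-\rho,\rho]^n$ be a box with sides of length at least $1$, and let $U$ be convex and $1$-Lipschitz for $\ell_1$ on $B$. One can sample the density proportional to $e^{-U}1_B$, to within $\eta$ in total variation, in $\operatorname{poly}(n,\rho,1/\eta)$ steps of a Metropolis walk on a grid, followed by a uniform draw from the final grid box. This is due to Applegate and Kannan \cite{AK}; faster methods are in \cite{LV}.
\end{itemize}

\begin{theorem}\label{th-time}
For every class $F$ and $\varepsilon\in(0,1)$, the halving forecaster can be run in time $\operatorname{poly}(n,1/\varepsilon)$ so that $\E\Reg\leq8\log Z(F)+\varepsilon$.
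\end{theorem}

\begin{proof}
We first sample $\pi(\cdot\mid C)$, for a cell $C$, to within $\eta$ in total variation. Let $\rho=2+\frac52\log(3n/\eta)$ and $B=C\cap[-\rho,\rho]^V$. This box has sides of length at least $1$. By Proposition~\ref{prop-cell}(2) it carries all but $\eta/3$ of the conditional mass. By Proposition~\ref{prop-basic} we may apply (B) with error $\eta/3$. Let $T$ be the number of steps of the walk.

The walk uses $U$ only through acceptance probabilities $\min\{1,e^{U(z)-U(z')}\}$. If each value of $U$ is computed to within $\eta/(6T)$, each such probability changes by at most $\eta/(3T)$. The law of the output then changes by at most $\eta/3$. By \eqref{eq-phi} and (A), with $\lambda=1/2$ and $\Delta^2\leq n$, this accuracy costs $O(nT/\eta)$ oracle calls per value. So one sample takes time $\operatorname{poly}(n,1/\eta)$.

In round $t$ draw an odd number $L$ of independent samples for the cell $C_{t-1}$. Take the median of their $v_t$ coordinates and clip it to $[0,1]$. By Proposition~\ref{prop-cell}(1), clipping does not increase $\delta_t$. With exact samples, the quantile of the sample median is the median of $L$ uniform variables, which has mean $1/2$ and variance $1/(4(L+2))$. With our samples, therefore,
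\[
\E\delta_t\leq\frac1{2\sqrt L}+L\eta .
\]
Take the least odd $L\geq(8n/\varepsilon)^2$ and $\eta=\varepsilon/(16nL)$. Then $8\sum_t\E\delta_t\leq\varepsilon$, and Theorem~\ref{th-upper} applies.
\end{proof}

\section{The quantity $\log Z(F)$ as the value of the game}\label{sec-lower}

We now construct an adversary from a Shtarkov density. The last step, which turns a martingale process with a negative quadratic term into labels, follows the lower bounds of \cite{RS}.

\begin{theorem}\label{th-lower}
Let $F$ be a central class and fix any ordering of $V$. There is a distribution on label vectors in $[0,1]^V$ under which every forecaster has
\[
\E\Reg\geq\tfrac1{700}\log Z(F).
\]
\end{theorem}

\begin{proof}
Identify $V$ with $\{1,\dots,n\}$ in the given order.

\emph{Step 1: adding curvature.} The logistic log-likelihood has bounded slope, but its curvature vanishes in the tails. We correct this by adding one binary observation. For $a\in[0,1]$ and $\omega=(z,\beta)\in\R\times\{-1,1\}$ let
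\[
k_a(\omega):=g(z-a)\,\frac{1+\beta(a-\frac12)}2 .
\]
This is a probability density for the product of Lebesgue and counting measure. Since $1+\beta(a-\frac12)\in[\frac12,\frac32]$, equation \eqref{eq-phi} gives
\begin{equation}\label{eq-curv}
|\partial_a\log k_a(\omega)|\leq3,\qquad \partial_a^2\log k_a(\omega)\leq-\tfrac49 .
\end{equation}
Define a probability density $q$ by
\[
q(\omega_1,\dots,\omega_n):=\frac1{Z'}\max_{f\in F}\prod_tk_{f_t}(\omega_t),
\]
where $Z'$ is the normalizing constant. For fixed $z$, the sum over the signs of the maximum is at least the maximum of the sum, which is $e^{-U(z)}$. Hence $Z'\geq Z(F)$.

Draw $(\omega_1,\dots,\omega_n)$ from $q$. Let $q_t$ be the conditional density of $\omega_t$ given $\omega_1,\dots,\omega_{t-1}$, and let $\E_t$ be the corresponding conditional expectation. For every outcome,
\begin{equation}\label{eq-shtarkov}
\log Z'=\max_{f\in F}\sum_t\log\frac{k_{f_t}(\omega_t)}{q_t(\omega_t)} .
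\end{equation}
The ratio $k_a(z,\beta)/g(z)$ is bounded above and away from zero, and hence so is $q_t(z,\beta)/g(z)$. All the logarithms in \eqref{eq-shtarkov} are therefore bounded.

\emph{Step 2: linearizing.} Let $c_t\in[0,1]$ maximize the strictly concave function
\[
J_t(c):=\E_t\log\frac{k_c(\omega_t)}{q_t(\omega_t)} .
\]
Thus $c_t$ is determined by $\omega_1,\dots,\omega_{t-1}$. Moreover $J_t(c_t)\leq0$, because $-J_t$ is a Kullback--Leibler divergence. Put
\[
D_t:=\partial_a\log k_a(\omega_t)\big|_{a=c_t},\qquad \xi_t:=D_t-\E_tD_t .
\]
Then $\E_t\xi_t=0$ and $|\xi_t|\leq6$. Since $\E_tD_t=J_t'(c_t)$, the optimality of $c_t$ gives $(a-c_t)\E_tD_t\leq0$ for all $a\in[0,1]$. Taylor's formula and \eqref{eq-curv} now yield
\[
\log k_a(\omega_t)\leq\log k_{c_t}(\omega_t)+\xi_t(a-c_t)-\tfrac29(a-c_t)^2 .
\]
Insert this in \eqref{eq-shtarkov}, take expectations and use $J_t(c_t)\leq0$. We obtain
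\begin{equation}\label{eq-offset}
\log Z(F)\leq\E\max_{f\in F}\sum_t\Big(\xi_t(f_t-c_t)-\tfrac29(f_t-c_t)^2\Big).
\end{equation}

\emph{Step 3: the labels.} Choose $f^0\in F\cap[1/4,3/4]^V$, and let $\alpha=1/55$ and $\gamma=9/220$. Set
\[
m_t:=(1-\alpha)f^0_t+\alpha c_t,\qquad y_t:=m_t+\gamma\xi_t .
\]
The point $m_t$ is at distance at least $(1-\alpha)/4=6\gamma$ from $0$ and from $1$, so $y_t\in[0,1]$. The prediction $p_t$ depends only on $\omega_1,\dots,\omega_{t-1}$ and on independent randomness, while $\E_ty_t=m_t$. Hence $\E(p_t-y_t)^2\geq\E(m_t-y_t)^2$.

For $f\in F$, the function $f':=(1-\alpha)f^0+\alpha f$ belongs to $F$, and $f'_t-m_t=\alpha(f_t-c_t)$. Because $\alpha/(2\gamma)=2/9$,
\[
(m_t-y_t)^2-(f'_t-y_t)^2=2\alpha\gamma\Big(\xi_t(f_t-c_t)-\tfrac29(f_t-c_t)^2\Big).
\]
Sum over $t$, maximize over $f$ and apply \eqref{eq-offset}. This gives $\E\Reg\geq2\alpha\gamma\log Z(F)$, and $2\alpha\gamma=9/6050>1/700$.
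\end{proof}

Theorems~\ref{th-upper}, \ref{th-time} and \ref{th-lower} together give our main result.

\begin{theorem}\label{th-main}
Every central class $F$ satisfies
\[
\tfrac1{700}\log Z(F)\leq R(F)\leq8\log Z(F).
\]
Given a linear optimization oracle for $F$, the halving forecaster has expected regret at most $5600\,R(F)+\varepsilon$ and runs in time $\operatorname{poly}(n,1/\varepsilon)$.
\end{theorem}

\begin{corollary}\label{co-poset}
For every directed metric $d$ on $n$ points, and in particular for every partial order, expected regret $O(R(F(d)))$ is attained in randomized polynomial time. The implied constant is absolute.
\end{corollary}

\begin{proof}
Label all points by one and the same fair bit. A constant function has loss $0$, and the first prediction has expected loss at least $1/4$. So $R(F(d))\geq1/4$, and we take $\varepsilon=1/4$ in Theorem~\ref{th-main}.
\end{proof}

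\begin{remark}\label{re-gauss}
Let $F=\{f\mid\sum_v|f_v-\frac12|\leq\frac12\}$. Predicting $1/2$ in every round has regret at most $1/2$. On the other hand, for standard Gaussian noise $G$ the integral defining $Z(F)$ is at least $\E\exp(\frac12\max_vG_v-\frac18)$, which tends to infinity with $n$. So Theorem~\ref{th-lower} fails for Gaussian noise.
\end{remark}

\begin{remark}
Centrality cannot simply be dropped from Theorem~\ref{th-lower}. For $F=[0,\tau]^V$ we have $\log Z(F)=n\log(1+\tau/4)$, while predicting $\tau$ has regret at most $n\tau^2$.
\end{remark}

\section{The minimax regret in terms of the partial order}\label{sec-rates}

Let $N(F,r)$ be the least number of Euclidean balls of radius $r$, centred in $F$, that cover $F$. For a standard Gaussian vector $G$ let
\[
W(F):=\E\max_{f\in F}\langle G,f\rangle,\qquad
W(F,r):=\sup_{f'\in F}\E\max_{f\in F,\ \|f-f'\|_2\leq r}\langle G,f-f'\rangle .
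\]
We use three standard facts \cite[Chapters 5 and 13]{BLM}. If $h$ is $r$-Lipschitz then $\log\E e^{h(G)}\leq\E h(G)+r^2/2$. Sudakov's inequality gives $\log N(F,r)=O(W(F)^2/r^2)$. Dudley's inequality gives $W(F,r)=O(\int_0^r\sqrt{\log N(F,x)}\,dx)$.

The next estimate is of a known type for Shtarkov integrals \cite{CL,Mo}.

\begin{proposition}\label{prop-entropy}
For every class $F$ and $r>0$,
\[
\log Z(F)\leq\log N(F,r)+2W(F,r)+r^2 .
\]
In particular $\log Z(F)=O(W(F))$.
\end{proposition}

\begin{proof}
Let $f'$ be a centre of a minimal cover and let $F'$ be the part of $F$ in its ball. The function $h(x):=\max_{f\in F'}\langle x,f-f'\rangle$ is convex and $r$-Lipschitz. By convexity of $\varphi$,
\[
\max_{f\in F'}\prod_vg(z_v-f_v)\leq e^{h(X)}\prod_vg(z_v-f'_v),\qquad X_v:=\varphi'(z_v-f'_v).
\]
Under the product density on the right, the $X_v$ are independent, centred and bounded by $1$.

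Since $e^h$ is convex, Jensen's inequality lets us replace the $X_v$ by independent signs, and then the signs by $\sqrt{\pi/2}\,G_v$, without decreasing $\E e^{h(X)}$. (Here $\pi$ denotes the number.) Gaussian concentration then gives $\log Z(F')\leq2W(F,r)+r^2$. Finally $Z(F)$ is at most the sum of the $Z(F')$ over the cover.

For the last claim use $W(F,r)\leq W(F)$ and Sudakov's inequality, with $r^2=W(F)$. If $W(F)=0$ then $F$ is a point and $Z(F)=1$.
\end{proof}

\subsection{Chains have regret of order $n^{1/3}$}

\begin{theorem}\label{th-width}
A poset $P$ with $n$ points and width $w$ satisfies
\[
w/4\leq R(F(P))=O(w^{2/3}n^{1/3}).
\]
The upper bound is tight for a disjoint union of $w$ chains of equal length. In particular the minimax regret of a chain is $\Theta(n^{1/3})$.
\end{theorem}

\begin{proof}
The monotone maps $\R\to[0,1]$ have $L_2(Q)$ entropy $O(1/x)$ at scale $x$, uniformly over probability measures $Q$ \cite[Theorem 2.7.5]{VW}. For a chain this gives $\log N(F,r)=O(\sqrt n/r)$, and so $W(F,r)=O(n^{1/4}r^{1/2})$. Proposition~\ref{prop-entropy} with $r=n^{1/6}$ yields $\log Z(F)=O(n^{1/3})$.

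In general, Dilworth's theorem partitions $P$ into chains $P_1,\dots,P_w$, and $F(P)\subset\prod_iF(P_i)$. By Proposition~\ref{prop-basic} and concavity,
\[
\log Z(F(P))=O\Big(\sum_i|P_i|^{1/3}\Big)=O(w^{2/3}n^{1/3}).
\]
Theorem~\ref{th-upper} gives the upper bound. A chain of length $\ell$ has minimax regret $\Omega(\ell^{1/3})$ by \cite{KKM16}, and $\log Z$ adds over disjoint unions. Tightness thus follows from Theorem~\ref{th-main}.

For the lower bound $w/4$, label a largest antichain by independent fair bits. Give the label $1$ to each point strictly above one of its elements, and $0$ to the remaining points. The labelling is monotone, and every forecaster has expected loss at least $1/4$ at each point of the antichain.
\end{proof}

\subsection{Nets overestimate the regret of grids}

\begin{theorem}\label{th-grid}
Fix $k\geq3$ and let $P=\{1,\dots,m\}^k$ with the product order, so that $n=m^k$. Then $R(F(P))=\Theta(n^{1-1/k})$, while the quantity \eqref{eq-net} is $\Omega(n^{1-2/(3k)})$. The constants depend only on $k$.
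\end{theorem}

\begin{proof}
The level sets of the coordinate sum are antichains, and their number lies between $m$ and $km$. So the width is at least $m^{k-1}/k$, and Theorem~\ref{th-width} gives the lower bound on $R(F(P))$.

For the upper bound we may assume $m=2^J$, by Remark~\ref{re-extend} and Proposition~\ref{prop-basic}. By Proposition~\ref{prop-entropy} it suffices to prove $W(F(P))=O(m^{k-1})$, for which we use the usual dyadic chaining. A monotone $f$ is the average over $x\in(0,1)$ of the indicators of the upper sets $\{f>x\}$. Hence $W(F(P))=\E\max_A\sum_{v\in A}G_v$, where $A$ ranges over upper sets.

For $0\leq j\leq J$ put $\ell=2^j$ and cut $P$ into $\ell^k$ equal cubes. Let $A_j$ be the union of the cubes contained in $A$. Then $A_j\subset A_{j+1}$, the set $A_{j+1}$ determines $A_j$, and $A_J=A$.

The cubes in $A_j$ form an upper set of $\{1,\dots,\ell\}^k$. There are at most $4^{\ell^{k-1}}$ such sets, because each of the $\ell^{k-2}$ two-dimensional slices has $\binom{2\ell}{\ell}\leq4^\ell$ upper sets.

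If a cube meets $A$, then all later cubes in the direction $(1,\dots,1)$ are contained in $A$. There are at most $k\ell^{k-1}$ lines of cubes in this direction. Each has at most one cube that meets $A$ without being contained in it. Therefore $|A\setminus A_j|\leq kn/2^j$.

The expected maximum of $N$ centred Gaussian variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$. Apply this to the sums over $A_0\in\{\emptyset,P\}$ and over $A_{j+1}\setminus A_j$. Since $k\geq3$, we get
\[
W(F(P))=O\Big(\sqrt n+\sum_{j<J}\sqrt{n\,2^{j(k-2)}}\Big)=O\big(\sqrt{n\,m^{k-2}}\big)=O(m^{k-1}).
\]

It remains to bound \eqref{eq-net}. Select the $K':=\min\{K,m\}$ largest level sets and list them by increasing coordinate sum. Together they have at least $K'm^{k-1}/k$ points. At each point of the $i$th selected level choose either of the values $(i-1)/K$ and $i/K$. On an unselected level use the value $i/K$, where $i$ is the number of selected levels below it. All these maps are monotone, so $\log|F_K|=\Omega(K'm^{k-1})$.

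If $K\geq m^{1/3}$ this is $\Omega(m^{k-2/3})$. Otherwise $n/K^2\geq m^{k-2/3}$. Finally $m^{k-2/3}=n^{1-2/(3k)}$.
\end{proof}

\begin{example}
Take the disjoint union of a chain with $n$ points and a three-dimensional grid with about $\sqrt n$ points. Since $\log Z$ is additive, the halving forecaster has regret $O(n^{1/3})$, and this is optimal. The bound \eqref{eq-net} is $\Omega(n^{7/18})$ because of the grid. The Rademacher complexity is $\Omega(n^{1/2})$ because the class contains the constants $0$ and $1$. Both earlier guarantees thus lose a power of $n$ on the same poset.
\end{example}

\section{Compatibility with points that arrive in random order}\label{sec-random}

In the model of \cite{KKM17}, the adversary fixes the points and their labels, and the points then arrive in a uniformly random order. At time $t$ the forecaster knows only the first $t-1$ labels and the restriction of the order, or of $d$, to $S_t:=\{v_1,\dots,v_t\}$. We combine Corollary~\ref{co-poset} with the leave-one-out reduction of that paper.

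\begin{corollary}
In the random order model there is a randomized polynomial time forecaster which, for every directed metric $d$, satisfies
\[
\E\Reg=O\Big(\sum_{t=1}^n\frac{\E R(F(d|_{S_t}))}t\Big).
\]
This is always $O(R(F(d))\log(2n))$. For a poset of width $w$ it is $O(w^{2/3}n^{1/3})$.
\end{corollary}

\begin{proof}
At time $t$, rename the points of $S_t$ uniformly at random and start a new copy of the forecaster of Corollary~\ref{co-poset} for $F(d|_{S_t})$. Choose $j$ uniformly in $\{1,\dots,t\}$. Feed this copy a uniformly random sequence of $j-1$ distinct earlier points, with their labels. Then present $v_t$ and use the resulting prediction.

Given the set $S_t$, the point $v_t$ is uniform in it. So the $j$ points presented form the beginning of a uniformly random ordering of $S_t$. The expected loss at time $t$ is therefore $1/t$ times the expected total loss of a full run on $S_t$.

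Let $f^*\in F(d)$ minimize the loss on all $n$ points, and let $L^*$ be its loss. Its restriction belongs to $F(d|_{S_t})$ and has expected loss $tL^*/n$ on $S_t$. Hence our expected loss at time $t$ is at most
\[
L^*/n+O\big(\E R(F(d|_{S_t}))/t\big).
\]
Summing over $t$ proves the first bound.

Remark~\ref{re-extend}, Proposition~\ref{prop-basic} and Theorem~\ref{th-main} give $R(F(d|_{S_t}))=O(R(F(d)))$, which proves the second. The third follows from Theorem~\ref{th-width}, since $S_t$ has width at most $w$ and $\sum_{t\leq n}t^{-2/3}\leq3n^{1/3}$.
\end{proof}

\section{Some comments on the scope of the results}\label{sec-comments}

\begin{enumerate}
\item The upper bound allows the adversary to choose points and labels adaptively. The lower bound uses any one fixed order, with labels drawn before the game. For a central class, adaptivity is therefore worth at most a constant factor to the adversary.

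\item Repeated points with known multiplicities are covered, because duplicating coordinates preserves convexity, centrality and the oracle. We make no optimality claim when the adversary also chooses the multiplicities during the game.

\item The proofs use both the bounded slope and the curvature of the square loss on $[0,1]$. They do not cover the logarithmic loss near $0$ and $1$.

\item We have not optimized the constants, and the running time is a polynomial of high degree. Whether the same guarantee is possible with a deterministic polynomial time forecaster, or at the cost of a few offline isotonic regressions per round, remains open.
\end{enumerate}

\end{document}
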